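# Storage Efficiency as a Substitute for Foresight in Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the demand response and storage model of Huang, Walrand and Ramchandran, in which prices lie in $[0,P]$, the disutility is convex, and power can be sold back to the grid. Their algorithm needs storage of order $1/\epsilon$ for a cost gap of $\epsilon$. We determine how far this can be reduced when the user's device is more efficient than the benchmark's. The benchmark knows the whole future, has capacity $\hat C$ and the same power limits, and has $1-\delta$ times the user's round-trip efficiency. For all capacities and all $\delta\in[0,1)$, we find the optimal worst-case gap up to an absolute constant factor. For fixed $\delta>0$, a capacity of $(\hat C/\delta)\ln(1/\epsilon)+O(1)$ is necessary and sufficient, against order $1/\epsilon$ for $\delta=0$. With no renewable source and a positive price floor, we find the *exact* capacity at which the gap vanishes, and the exact fraction of the benchmark's savings that a smaller device can secure. The upper bounds hold on every sample path and use one six-variable convex program per slot. The lower bounds hold for finite-state Markov inputs with known statistics.

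## I. Introduction

A consumer with a battery must decide when to charge, when to sell and how much load to shed before seeing future prices. Huang, Walrand and Ramchandran [1] gave a statistics-free algorithm for this problem, DR-ESM. For i.i.d. or finite-state Markov inputs it comes within $O(\epsilon)$ of the optimal average cost, using storage of size $O(1/\epsilon)$. Their model also includes charging and discharging losses, but the losses affect only the constants in this result.

In this paper, we show that the losses govern the tradeoff once the user is compared with the owner of a less efficient device. We let that owner be clairvoyant, and ask how much efficiency and capacity make up for not knowing the future.

Selling is what makes the question difficult. A clairvoyant profits from every price swing that covers its losses. An online user who trades on small swings earns little on each, and one who waits for large swings misses the small ones. With equal efficiencies, we will see that no finite capacity secures any positive fraction of the clairvoyant's savings.

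Earlier guarantees are of three kinds. The first assumes stochastic inputs. It includes the Lyapunov designs [1], [2], the smaller batteries obtained for energy harvesting from known or learned statistics [3], [4], and comparisons with a prophet under independent prices [5], [6]. The second allows arbitrary inputs but restricts the benchmark, to a finite lookahead [7] or to a class of causal policies [8]. The third, which is closest to ours, allows both arbitrary inputs and a clairvoyant benchmark [9], [10]. These works exclude selling and demand response, and their competitive ratios grow like the square root of the price ratio. To our knowledge, no previous work quantifies what an efficiency advantage is worth against a clairvoyant.

Let the user have capacity $C$ and round-trip efficiency $\rho$. Let the clairvoyant have capacity $\hat C$ and efficiency $\hat\rho=(1-\delta)\rho$, and let $\nu$ be the throughput bound in (4) below. Our results are as follows.

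- For prices in $[0,P]$ and convex disutility, the optimal worst-case gap is within an absolute constant factor of
$$\frac{\nu P\,\delta}{e^{\delta C/\hat C}-1+\delta}.$$
An explicit algorithm attains this order. The worst-case gap of DR-ESM remains $\Omega(1/C)$ for every $\delta$.
- For i.i.d. inputs, the algorithm can be tuned so that exponential decay also holds against the benchmark of [1], namely unlimited capacity, taken at efficiency $\hat\rho<\rho$.
- Suppose there is no renewable source and the purchase price is at least $p_{\min}$, where $0<p_{\min}<\hat\rho P$. Then the user can match the clairvoyant's average cost on every path if and only if $\delta>0$ and $C\ge(\hat C/\delta)\ln(\hat\rho P/p_{\min})$.

We use several known ideas. Giving the online player better equipment follows Kalyanasundaram and Pruhs [11]. Exponential price curves appear in one-way trading [12] and online routing [13], and ladders of bids and asks appear in market making [14]. Our lower bound combines martingale prices inside a bid–ask spread [15], Doob's upcrossing argument, and the relation between truncated variation and interval crossings [16].

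Section II gives the model, and Section III the algorithm and its guarantees. Section IV proves the lower bound. Section V derives the exact storage size, and Section VI concludes.

## II. System Model

### A. Disutility and load serving

We use the model of [1]. In slot $t$ the user observes a purchase price $p(t)\in[0,P]$, a selling price $q(t)\in[0,P]$, a bounded renewable supply $r(t)\ge0$, and a state $S(t)$ from a finite set. The user then chooses a nonnegative *action*
$$a=(\tilde L,d_l,d_s,d_c,r_c,h_s).$$
Here $\tilde L$ is the load, and $d_l$ and $d_s$ serve it from the grid and from storage. The amounts $d_c$ and $r_c$ charge the storage from the grid and from surplus renewable energy, and $h_s$ is sold.

Write $u=d_c+r_c$ for the total charge and $v=d_s+h_s$ for the total discharge. An action must satisfy
$$d_l+d_s=[\tilde L-r]^+,\qquad r_c\le[r-\tilde L]^+,\tag{1}$$
$$\tilde L\le L_{\max},\quad d_l+d_c\le c_{\rm grid},\quad u\le c_{\rm char},\quad v\le c_{\rm dis}.\tag{2}$$
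Its cost is
$$f(a)=D(\tilde L,S)+p(d_l+d_c)-qh_s,$$
where the known disutility $D$ is convex and Lipschitz in $\tilde L$. We write $f(t)$ for the cost paid in slot $t$.

We assume $c_{\rm grid}\ge L_{\max}$, which is weaker than the assumption in [1]. For the lower bounds we also assume $c_{\rm grid}\ge c_{\rm char}>0$ and $c_{\rm dis}>0$.

### B. Energy storage dynamics

In [1], one unit of charge adds $\eta_i\le1$ to the storage and one unit of discharge removes $\eta_e\ge1$. We divide all levels and capacities by $\eta_e$, so that they measure deliverable energy. Only the round-trip efficiency $\rho=\eta_i/\eta_e$ then remains. From level $E=E(t)$, an action produces the levels
$$E^-=E-v,\qquad E^+=E-v+\rho u,$$
and $E(t+1)=E^+$. The action is *feasible* if
$$E^-\ge0,\qquad E^+\le C.\tag{3}$$
The first condition is the energy-availability constraint of [1]. All devices start empty.

### C. Objective

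The benchmark obeys the same rules with capacity $\hat C>0$ and efficiency $\hat\rho=(1-\delta)\rho$, where $0\le\delta<1$. It sees all inputs in advance. Let $\hat F_T$ be its minimum total cost over $T$ slots.

The *worst-case gap* $\Gamma(C)$ is the infimum of all $\epsilon$ with the following property. For every $D$, some online policy, possibly randomized, satisfies
$$\mathbb E\sum_{t<T}f(t)\le\hat F_T+\epsilon T+o(T)$$
uniformly over input sequences. We will use
$$\nu=\min\{c_{\rm dis},\ \hat\rho c_{\rm char},\ \hat C\},\qquad \Phi=1+\frac{e^{\delta C/\hat C}-1}{\delta}.\tag{4}$$
Formulas at $\delta=0$ are read as limits, so that $\Phi=1+C/\hat C$ there. The benchmark discharges at most $\nu T$ in $T$ slots.

### D. Discussion of the model

The parameter $\delta$ can describe two battery technologies. It can also describe a single technology, with the clairvoyant forfeiting a fraction $\delta$ of everything it stores. Our logarithmic storage sizes require $\delta>0$, so they do not claim a better order for identical devices.

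## III. Algorithm Design

### A. The bid–ask algorithm (BA-ESM)

We assign a price $\mu(x)$ to each storage level $x\in[0,C]$. For a parameter $w\ge0$, it is defined by
$$\mu(0)=P-w,\qquad \hat C\mu'(x)=-\big(\delta\mu(x)+w\big).\tag{5}$$
We use two settings.

- **(S1) General inputs.** Take $w=P/\Phi$ and $p_0=0$. Then $\mu(x)=w\,(e^{\delta(C-x)/\hat C}-1)/\delta$.
- **(S2) Price floor.** Assume $r\equiv0$, $\delta>0$ and $p(t)\ge p_{\min}$, where $0<p_{\min}<\hat\rho P$. Take $w=0$, $p_0=p_{\min}$ and $C=(\hat C/\delta)\ln(\hat\rho P/p_{\min})$. Then $\mu(x)=Pe^{-\delta x/\hat C}$.

In both settings $\mu$ is nonnegative, decreasing and convex. Moreover $\hat\rho\mu(C)=p_0$, and each unit of charge costs at least $p_0$. Define the Lyapunov function
$$G(x)=(1-\delta)\int_x^C\mu(y)\,dy.$$

**Bid–Ask Energy Storage Management (BA-ESM).** In each slot:

1. Observe $E=E(t)$ and the current inputs.
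2. Perform an action that minimizes
$$J(a)=f(a)+G(E^+)-G(E)+\hat C\,[\mu(E^-)-\mu(E)]\tag{6}$$
subject to (1)–(3). ◇

By (5), this rule asks $\mu(x)+w$ for a unit removed at level $x$, and bids $(1-\delta)\mu(x)$ for a unit stored there. The difference is $-\hat C\mu'(x)$. This margin will pay for the benchmark's ability to hold $\hat C$ units whenever $\mu$ is about to rise.

The constraints (1) are not convex. Appendix A shows that a minimizer is nevertheless obtained from a convex program in six variables, followed by an explicit correction.

The following lemma is the basic property of the algorithm. Write $\mu^0=\mu(E)$ and $\mu^\pm=\mu(E^\pm)$ for the chosen action $a$. Note that $\mu^-\ge\mu^0$ and $\mu^-\ge\mu^+$.

**Lemma 1.** In either setting, every action $a'$ satisfying (1) and (2), with charge $u'$ and discharge $v'$, obeys
$$J(a)\le f(a')+(\mu^-+w)\,v'-\hat\rho\,\mu^+u'.\qquad◇$$

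*Proof.* See Appendix A. ∎

### B. Performance analysis of BA-ESM

**Theorem 1.** In either setting, for every input sequence and every $T$, BA-ESM satisfies
$$\sum_{t<T}f(t)\le\hat F_T+w\nu T+PC.\tag{7}$$
In particular, $\Gamma(C)\le\nu P/\Phi$. ◇

Setting (S1) puts no further restriction on the prices or the renewable supply. In setting (S2) the term linear in $T$ vanishes.

*Proof.* Mark the quantities of an optimal benchmark schedule with hats. In slot $t$ we have $\hat v=\hat E-\hat E^-$ and $\hat\rho\hat u=\hat E^+-\hat E^-$. Therefore
$$\mu^-\hat v-\hat\rho\mu^+\hat u=\mu^0\hat E-\mu^+\hat E^++(\mu^--\mu^0)\hat E+(\mu^+-\mu^-)\hat E^-.$$
The last term is nonpositive, and the one before it is at most $\hat C(\mu^--\mu^0)$.

Apply Lemma 1 with $a'=\hat a$. The term $\hat C(\mu^--\mu^0)$ cancels against the last term of (6). With
$$\Psi(t)=G(E(t))+\mu(E(t))\hat E(t),$$
what remains is
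$$f(t)-\hat f(t)\le w\hat v(t)+\Psi(t)-\Psi(t+1).$$
Now sum over $t<T$, using $\sum_t\hat v(t)\le\nu T$, $\Psi(T)\ge0$ and $\Psi(0)=G(0)\le PC$. ∎

Lemma 1 also gives a guarantee against the benchmark of [1]. Let $\hat f^*_{\rm av}$ be the infimum of the long-run expected average cost at efficiency $\hat\rho$, over all policies and all finite capacities.

**Theorem 2.** Suppose the inputs are i.i.d. Run BA-ESM in setting (S1) with the design parameter $\hat C=c_{\rm dis}+\hat\rho c_{\rm char}$. Then its long-run expected average cost is at most $\hat f^*_{\rm av}+c_{\rm dis}P/\Phi$. ◇

For $\delta=0$ this is the $O(1/C)$ gap of [1]. For $\delta>0$ it decays exponentially in $C$, uniformly over input distributions.

*Proof.* Define
$$g(x)=\mathbb E\min_{a'}\,[f(a')+x(v'-\hat\rho u')],$$
where the minimum is subject to (1) and (2). Any finite-capacity policy keeps $\sum_t(\hat v-\hat\rho\hat u)$ bounded. Hence $g(x)\le\hat f^*_{\rm av}$ for every $x$.

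Apply Lemma 1 to the minimizer $a'$ for $x=\mu^0$. This gives
$$J(a)\le\big[f(a')+\mu^0(v'-\hat\rho u')\big]+wc_{\rm dis}+(\mu^--\mu^0)c_{\rm dis}+(\mu^--\mu^+)\hat\rho c_{\rm char}.$$
The last two terms sum to $\hat C(\mu^--\mu^0)+\hat\rho c_{\rm char}(\mu^0-\mu^+)$. The first part cancels in (6), and the second telescopes, as does the change in $G$.

Since $E(t)$ is independent of the inputs in slot $t$, the bracket has expectation at most $\hat f^*_{\rm av}$. Averaging over $t$ proves the claim. ∎

*Remark.* A better device does not give DR-ESM the guarantee (7). In the units of [1], put $\lambda=\epsilon(\theta-E)$, and take $D\equiv0$, $r\equiv0$ and $p=q$. DR-ESM then sells at full rate at prices above $\eta_e\lambda$, and buys at full rate at prices below $\eta_i\lambda$.

Quote a price just past the selling threshold when $\eta_e\lambda<P/2$, and just past the buying threshold otherwise. For small $\epsilon$, these quotes lie in $[0,P]$ after a transient. A slot with level change $\Delta E$ then costs $\lambda\,\Delta E$, up to an arbitrarily small error, and
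$$\sum_{t<T}\lambda\,\Delta E=\frac\epsilon2\sum_{t<T}(\Delta E)^2+O(1).$$
So DR-ESM pays $\Omega(\epsilon)=\Omega(1/C)$ per slot on a path where doing nothing is free.

## IV. A Lower Bound with Markovian System Dynamics

We now show that Theorem 1 is tight up to a constant factor. The hard inputs belong to the Markovian class considered in [1].

Fix a grid $0\le z_0<\dots<z_n=P$ with $z_0<(1-\delta)P$, and let $\Delta_j=z_j-z_{j-1}$. For $z_0/(1-\delta)<x<P$, let $z^-(x)$ be the largest grid point strictly below $(1-\delta)x$. Let $z^+(x)$ be the smallest grid point that is at least $x$. Define
$$K_z=\int_{z_0/(1-\delta)}^{P}\frac{dx}{z^+(x)-z^-(x)}.\tag{8}$$

**Lemma 2.** Take $D\equiv0$ and $r\equiv0$. There is a finite-state irreducible aperiodic Markov input with $p(t)=q(t)\in[\rho z_0,P]$, and a number $\ell$ with
$$\ell\hat C\ge\frac{\nu}{20\sum_{j=1}^n1/\Delta_j},\tag{9}$$
such that every online policy satisfies
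$$-\mathbb E\sum_{t<T}f(t)\le\ell CT,\qquad\text{while}\qquad-\mathbb E\hat F_T\ge\ell\hat CK_zT-O(1).$$
This holds even if the policy knows the chain and observes its state. ◇

*Proof.* See Appendix B. ∎

A fine grid increases $K_z$, but it slows the price process and so decreases $\ell$. Balancing the two effects gives the next theorem.

**Theorem 3.** For all $C,\hat C>0$ and $0\le\delta<1$,
$$2^{-17}\,\frac{\nu P}{\Phi}\le\Gamma(C)\le\frac{\nu P}{\Phi}.$$
The lower bound holds for one of the Markov inputs of Lemma 2, chosen according to the parameters. ◇

*Proof.* The upper bound is Theorem 1. The lower bound is proved in Appendix C. ∎

We have not optimized the constant. For fixed $\delta>0$ it affects the storage size only additively. As $\epsilon\to0$, the least capacity with $\Gamma(C)\le\epsilon$ is
$$\frac{\hat C}{\delta}\left(\ln\frac{\delta\nu P}{\epsilon}+O(1)\right),$$
with an absolute constant in the $O(1)$. For $\delta=0$ the least capacity is $\Theta(\hat C\nu P/\epsilon)$.

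## V. The Exact Storage Size under a Price Floor

Let $F^0_T$ be the minimum total cost without storage. We say that a policy *secures the fraction* $\varphi\in[0,1]$ if, uniformly over input sequences,
$$F^0_T-\mathbb E\sum_{t<T}f(t)\ge\varphi\,(F^0_T-\hat F_T)-o(T).$$

**Theorem 4.** Restrict the inputs to $r\equiv0$ and $p(t)\ge p_{\min}$, where $0<p_{\min}<\hat\rho P$. The largest fraction that can be secured for every $D$ is exactly
$$\varphi^*=\min\left\{1,\ \frac{\delta C}{\hat C\ln(\hat\rho P/p_{\min})}\right\}.$$
In particular, the gap can be made zero if and only if $\delta>0$ and
$$C\ge\frac{\hat C}{\delta}\ln\frac{\hat\rho P}{p_{\min}}.\qquad◇$$

For example, the device simulated in [1] has round-trip efficiency $0.64$. Suppose $P/p_{\min}=5$. A user with efficiency $0.9$ then matches a clairvoyant owner of that device with about $4.03$ times the capacity, and cannot do so with less.

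*Proof.* For $\delta=0$, leaving the storage idle secures $\varphi^*=0$. For $\delta>0$, run BA-ESM in setting (S2) with $\varphi^*\hat C$ in place of $\hat C$. This uses at most capacity $C$.

Since $r\equiv0$, the constraints are linear. Mix the clairvoyant's schedule and the best storage-free schedule with weights $\varphi^*$ and $1-\varphi^*$. The mixture is feasible for a benchmark of capacity $\varphi^*\hat C$, and by convexity it costs at most $\varphi^*\hat F_T+(1-\varphi^*)F^0_T$. Theorem 1 with $w=0$ now shows that $\varphi^*$ is secured.

For the converse, apply Lemma 2 to a uniform grid on $[p_{\min}/\rho,P]$ with mesh $\Delta$. All prices are then at least $p_{\min}$, and $F_T^0=0$. Averaging the guarantee over the Markov input gives $\varphi\le C/(\hat CK_z)$.

Since $z^+(x)-z^-(x)\le\delta x+2\Delta$, we have
$$K_z\ge\int_{p_{\min}/\hat\rho}^P\frac{dx}{\delta x+2\Delta}.$$
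As $\Delta\to0$, the right side tends to $\delta^{-1}\ln(\hat\rho P/p_{\min})$ if $\delta>0$, and to infinity if $\delta=0$. ∎

## VI. Conclusion

For the model of [1], we determined the optimal worst-case gap to a clairvoyant whose device is no more efficient than the user's, up to an absolute constant factor. Any fixed efficiency advantage reduces the required storage from order $1/\epsilon$ to order $\ln(1/\epsilon)$, with a sharp leading coefficient. With a price floor and no renewable source, the tradeoff is exact. We leave open the exact threshold when a price floor is combined with free renewable energy.

## Appendix A – Proof of Lemma 1

Write $J(a)=f(a)+R(u,v)$, where
$$R(u,v)=G(E^+)-G(E)+\hat C\,[\mu(E^-)-\mu(E)].$$
The functions $G$ and $\mu$ are convex and decreasing. Hence $R$ is convex and differentiable, and it does not increase when $E^-$ and $E^+$ increase. Also $R(0,0)=0$.

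*Step 1: a convex relaxation.* Let $r_l=\tilde L-d_l-d_s$ be the renewable energy sent to the load. Replace (1) by
$$r_l\ge0,\qquad r_l+r_c\le r.$$
Together with (2) and nonnegativity, this defines a polytope $\mathcal A$ that contains every action. We claim that any point of $\mathcal A$ satisfying (3) can be turned into a feasible action without increasing $J$.

Put $k=\min(r,\tilde L)-r_l\ge0$ and $k_c=[r_l+k+r_c-r]^+$. Then $k_c\le\min(k,r_c)$ and $k\le d_l+d_s$. Make the following changes.

- Lower $d_l$ by $k_l$ and $d_s$ by $k_s$, where $k_l+k_s=k$.
- Lower $r_c$ by $k_c$.
- Raise $d_c$ by $\min(k_l,k_c)$.

Now (1) and (2) hold, and the grid purchase has not increased. The discharge falls by $k_s$, and the charge falls by $[k_c-k_l]^+\le k_s$. So neither $E^-$ nor $E^+$ decreases. If $E^+$ now exceeds $C$, reduce the charge until $E^+=C$. None of these changes increases $f$, which proves the claim.

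The action $a$ of BA-ESM therefore minimizes the convex function $J$ over $\mathcal A$, subject to (3).

*Step 2: marginal prices.* Since $f$ is convex, $a$ remains a minimizer when $R$ is replaced by its linearization at $a$. By (5), the gradient there is
$$\partial_uR=-\hat\rho\mu^+,\qquad\partial_vR=(1-\delta)\mu^++\delta\mu^-+w.$$

A solvable convex program with a finite-valued objective and only affine constraints has Lagrange multipliers [17, Thm. 28.2]. This applies here because $D$ extends to a finite convex function on $\mathbb R$. Let $\gamma,\zeta\ge0$ be the multipliers of the two constraints in (3). Then $\gamma E^-=0$ and $\zeta(C-E^+)=0$, and $a$ minimizes $f+\alpha v-\beta u$ over all of $\mathcal A$, where
$$\alpha=\partial_vR+\gamma-\zeta,\qquad\beta=\hat\rho\mu^+-\rho\zeta.$$

Convexity and $R(0,0)=0$ give $R\le u\,\partial_uR+v\,\partial_vR$. Moreover,
$$\alpha v-\beta u=u\,\partial_uR+v\,\partial_vR+\gamma v+\zeta(C-E),$$
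and the last two terms are nonnegative. Hence $R\le\alpha v-\beta u$, so
$$J(a)\le f(a')+\alpha v'-\beta u'\qquad\text{for all }a'\in\mathcal A.\tag{10}$$

*Step 3: removing the multipliers.* Suppose $\zeta>0$. Then $E^+=C$, so $\hat\rho\mu^+=p_0$. Given $a'$, set $d_c'=r_c'=0$. The new point lies in $\mathcal A$, has no charge, and costs at most $f(a')-p_0u'$. Applying (10) to it shows that (10) also holds with $\beta=p_0$. Thus, whether or not $\zeta=0$, we may take $\beta=\hat\rho\mu^+\le P$.

If $\gamma=0$, then $\alpha\le\mu^-+w$ because $\mu^+\le\mu^-$, and the lemma follows.

Suppose $\gamma>0$. Then $E^-=0$, so $\mu^-+w=P$. Given $a'$, set its discharge to zero, raise $d_l'$ by $d_s'$, and lower $d_c'$ by
$$k'=[d_l'+d_s'+d_c'-c_{\rm grid}]^+.$$
We have $k'\le d_s'$ by (2), and $k'\le d_c'$ because $d_l'+d_s'\le L_{\max}\le c_{\rm grid}$. The new point lies in $\mathcal A$, and $f-\beta u$ has increased by
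$$qh_s'+p(d_s'-k')+\beta k'\le Pv'.$$
Applying (10) to the new point shows that (10) holds with $\alpha=P=\mu^-+w$. ∎

## Appendix B – Proof of Lemma 2

*The input.* Put $\Delta_0=\Delta_1$ and $\Delta_{n+1}=\Delta_n$. Consider the walk that moves from $z_j$ one step up with probability $\Delta_j/(\Delta_j+\Delta_{j+1})$, and one step down otherwise. A move off the grid is replaced by staying in place.

The mean increment is $\Delta_1/2$ at $z_0$, negative at $z_n$, and zero elsewhere. By detailed balance, the stationary probability of $z_j$ is $(1/\Delta_j+1/\Delta_{j+1})/H$, where the normalizing constant satisfies $H\le4\sum_{j=1}^n1/\Delta_j$.

Each step of the walk is an *epoch*. Let $m=\lceil\hat C/\nu\rceil$. An epoch at $z$ has $m$ slots at price $\rho z$, followed by $m$ slots at price $z$. Epochs at $z_0$ have one extra slot at price $z_0$.

The grid point and the position within the epoch form an irreducible Markov chain. It has cycles of lengths $2m$ and $2m+1$, so it is aperiodic. Start it in stationarity, and let $Z(t)$ be the grid point in slot $t$.

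Let $\bar m$ be the mean epoch length, and put $\ell=1/(H\bar m)$. Since $\bar m\le2m+1\le5\hat C/\nu$, the bound (9) holds.

The conditional drift of $Z$ is positive only in the last slot of an epoch at $z_0$. That state has probability $2/(\Delta_1H\bar m)$ and drift $\Delta_1/2$. Hence every process $\chi(t)\in[0,1]$ that is determined in slot $t$ satisfies
$$\mathbb E\sum_{t<T}\chi(t)\,[Z(t+1)-Z(t)]\le\ell T.\tag{11}$$
Equality holds if $\chi(t)=1$ whenever $Z(t)=z_0$ and $\chi(t)=0$ whenever $Z(t)=z_n$.

*The online user.* The price lies in $[\rho Z(t),Z(t)]$, so
$$-f(t)\le p(t)(v-u)\le Z(t)(v-\rho u)=Z(t)\,[E(t)-E(t+1)].$$
Summation by parts bounds the total profit by $\sum_{t<T}E(t+1)[Z(t+1)-Z(t)]$. The level $E(t+1)$ is chosen in slot $t$. So (11) with $\chi(t)=E(t+1)/C$ gives the first claim.

*Upcrossings.* Fix grid points $z'<z''$. Let $\chi$ start at 0, switch to 1 whenever $Z\le z'$, and switch to 0 whenever $Z\ge z''$. Equality then holds in (11).

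Let $U(z',z'')$ count the switches from 1 to 0 up to time $T$. The walk skips no grid point. So every period with $\chi=1$, except possibly the first and the last, contributes exactly $z''-z'$ to the sum in (11). Therefore
$$\mathbb E\,U(z',z'')\ge\frac{\ell T-2P}{z''-z'}.\tag{12}$$

*The clairvoyant.* Let $Z_1,\dots,Z_N$ be the grid points of the epochs that lie entirely within the horizon. In epoch $k$, the benchmark can fill its device at cost $\rho Z_k/\hat\rho=Z_k/(1-\delta)$ per stored unit. Alternatively, it can empty the device at price $Z_k$. The $m$ slots suffice for either operation.

Put $y_0=\infty$, and let $y_k$ be the point of $[Z_k,Z_k/(1-\delta)]$ nearest to $y_{k-1}$. Whenever $y$ falls, $y_k$ equals the filling cost. Whenever it rises, $y_k$ equals the selling price.

Ignore the epochs in which $y$ is unchanged. For each maximal run of rises, the benchmark fills in the last fall before the run and empties in the last rise of the run. This schedule gives
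$$-\hat F_T\ge\hat C\sum_k[y_k-y_{k-1}]^+=\hat C\int\#\{k:y_{k-1}<x\le y_k\}\,dx.$$

If $Z_k\le z^-(x)$ then $y_k<x$, and if $Z_k\ge z^+(x)$ then $y_k\ge x$. Allowing for the two partial epochs, the integrand is therefore at least $U(z^-(x),z^+(x))-2$ on the range of (8). Taking expectations and using (12) proves the second claim. ∎

## Appendix C – Proof of Theorem 3

Put $K=C/\hat C$ and $\kappa=\delta/3$, and define
$$\tau(s)=1+\kappa s,\qquad\psi(s)=\int_0^s\tau(\sigma)^2\,d\sigma.$$
Then $\delta\psi(s)=\tau(s)^3-1$. Choose $s_0$ with $\psi(s_0)=\Phi-1$. By (4),
$$K=\int_0^{s_0}\frac{ds}{1+\kappa s}=\int_0^{4s_0}\frac{ds}{4+\kappa s}.\tag{13}$$
We apply Lemma 2 to the grid $z_j=b\,\psi(j)$, $0\le j\le n$, where
$$n=\lfloor8s_0\rfloor+1,\qquad b=P/\psi(n).$$

*Bounding $K_z$.* Let $x=b\psi(s)$ with $0<s<n$, and write $\tau=\tau(s)$. Since $\psi'=\tau^2$ is nondecreasing and $\kappa\le1/3$,
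$$z^+(x)-x\le b(\tau+\kappa)^2\le2b\tau^2,\qquad(1-\delta)x-z^-(x)\le b\tau^2.$$
Also $\delta x\le b\tau^3$. Adding these bounds gives $z^+(x)-z^-(x)\le b\tau^2(\tau+3)$.

Since $dx=b\tau^2ds$, we obtain $K_z\ge\int_0^n ds/(4+\kappa s)$. Using (13) and $4s_0<n/2$,
$$K_z-K\ge\int_{n/2}^n\frac{ds}{4+\kappa s}\ge\frac{n}{8\tau(n)}.\tag{14}$$

*Bounding the spacings.* We have
$$\Delta_j=\frac b3\big[\tau(j-1)^2+\tau(j-1)\tau(j)+\tau(j)^2\big]\ge b\,\tau(j-1)\tau(j).$$
Therefore
$$\sum_{j=1}^n\frac1{\Delta_j}\le\frac1b\sum_{j=1}^n\left(\frac j{\tau(j)}-\frac{j-1}{\tau(j-1)}\right)=\frac n{b\,\tau(n)}.\tag{15}$$

*Conclusion.* By Lemma 2, (14) and (15), every online policy has a long-run expected gap of at least
$$\ell\hat C(K_z-K)\ge\frac{\nu b}{160}=\frac{\nu P}{160\,\psi(n)}.$$
The function $\psi$ is a polynomial of degree at most three with nonnegative coefficients. So it is convex on $[0,\infty)$ and satisfies $\psi(9s)\le9^3\psi(s)$. Since $\psi(1)\le2$,
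$$\psi(n)\le9^3\,\psi\!\left(\frac{8s_0+1}9\right)\le81\big(8\psi(s_0)+\psi(1)\big)\le648\,\Phi.$$
Finally, $160\cdot648<2^{17}$. A guarantee that holds uniformly over input sequences also holds on average over this Markov input. Hence $\Gamma(C)\ge2^{-17}\nu P/\Phi$. ∎
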